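\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem*{problem*}{\textbf{Problem}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}

\begin{document}
\title{Smoothed analysis of Zeno behavior in event-based rigid formation control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed event-based rigid formation control, each agent holds its local gradient until the hold error reaches a fixed fraction of that gradient. Events accumulate if a local gradient vanishes, and Sun \emph{et al.} conjectured that infinitesimal rigidity is why this is seldom observed. We first show that Zeno solutions start arbitrarily close to every infinitesimally rigid target with more agents than dimensions. We then prove a smoothed form of the conjecture, leaving the trigger unchanged. Suppose that each input is applied with an independent random relative error, equal to $\eps$ times a vector with bounded density in the unit ball. For every small $\eps>0$ and every initial condition near the target with nonzero local gradients, the system is almost surely Zeno-free, converges exponentially, and has a long-run event rate at most polylogarithmic in $1/\eps$. This follows from a theorem on exponentially convergent analytic networks that satisfy a rank condition. That theorem also covers vector-valued consensus and, locally and for small thresholds, double-integrator rigid flocking.
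\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istance-based} formation control steers a group of agents to a prescribed shape by regulating some of their mutual distances. The standard gradient law uses only relative positions measured in each agent's own frame, and it is locally exponentially stable when the target is infinitesimally rigid \cite{krick,expo}. A digital implementation must also decide when each agent refreshes its input.

Sun, Liu, Huang, Yu and Anderson \cite{sun} proposed that each agent hold its local gradient until the hold error reaches a fixed fraction of the current gradient. This is a decentralized form of the relative trigger of \cite{tabuada}, and it was used for consensus in \cite{fan}. It needs no clock, no communication and no knowledge of the formation, since every fraction below one preserves the decrease of the potential.

The difficulty is Zeno behavior. A local gradient can reach zero before the formation has converged, and the events of that agent then accumulate. This does happen in consensus \cite{comments}. Following an argument of \cite{dimarogonas}, it is shown in \cite[Theorem 4]{sun} that at least one agent is Zeno-free. The conclusion extends to all agents under the hypothesis that every local gradient stays above a fixed multiple of the global error. The authors saw no vanishing gradient in most simulations and conjectured that infinitesimal rigidity is the reason \cite[Remark 4]{sun}. For a related formation trigger, the recent paper \cite{psomiadis} also observes no Zeno behavior and leaves its exclusion open.

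The known remedies change the trigger. They add a decaying offset \cite{seyboth,sun}, a dwell time \cite{tallapragada} or a dynamic variable \cite{berneburg}; see the survey \cite{nowzari}. They therefore do not explain why the original rule works. Additive disturbances are known to harm relative triggers, since they can destroy the separation of events \cite{borgers,scheres}. For some mechanical hybrid systems, Zeno solutions are shown to be rare by means of an invariant volume \cite{clark}. No such volume is known here, as each event overwrites a stored sample.

This paper studies the original rule by \emph{smoothed analysis}, the approach that Spielman and Teng introduced for the simplex method \cite{spielman}. We allow a worst-case initial condition and give each applied input an arbitrarily small random \emph{relative} error, of level $\eps$. The errors are independent and, once normalized, have bounded densities. For an infinitesimally rigid target with $n\ge d+1$ agents in dimension $d\ge2$, and any thresholds in $(0,1)$, we prove the following.
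\begin{itemize}
\item For $\eps=0$, Zeno solutions start arbitrarily close to the target. From the same initial conditions, a small $\eps>0$ still gives at least $c\log(1/\eps)$ events in unit time (Theorem~\ref{th:zeno}).
\item For small $\eps>0$, \emph{every} initial condition near the target with nonzero local gradients gives an almost surely Zeno-free solution. It converges exponentially, and its long-run event rate is at most $C\log^A(1/\eps)$ (Theorem~\ref{th:formation}).
\end{itemize}
The second result is a case of Theorem~\ref{th:main}, which concerns exponentially convergent analytic networks. Its main hypothesis is that each agent's input acts on its own triggering signal with rank at least two. Infinitesimal rigidity supplies both this rank and the convergence. The same theorem applies to consensus in $\Real^d$ and, locally and for small thresholds, to the double-integrator flocking problem posed at the end of \cite{sun}.

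We do not prove that the Zeno initial conditions have measure zero when $\eps=0$. Nor do we obtain a deterministic minimum inter-event time, as the modified triggers of \cite{tallapragada,berneburg} do. Our constants depend on the formation and are not meant as numerical estimates.

Section~\ref{sec:pre} gives preliminaries and states the problem. Sections~\ref{sec:exact} and~\ref{sec:pert} treat exact and perturbed actuation, respectively. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The agents form the set $\mathcal V=\{1,\dots,n\}$, and $\mathcal N_i$ is the neighbor set of agent $i$. For $Z\subset\mathcal V$, the vector $g_Z$ stacks the blocks $g_i$ with $i\in Z$, and $\partial Z=\bigcup_{i\in Z}\mathcal N_i\setminus Z$. The letters $c,C$ denote positive constants that may change from line to line.

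\subsection{Basic concepts on rigidity theory}
Consider an undirected graph on $\mathcal V$ and positions $p_i\in\Real^d$, with $d\ge2$ and $n\ge d+1$. A target $p^*$ assigns the lengths $d_{ij}=\|p_i^*-p_j^*\|>0$ to the edges. Put
\[
z_{ij}=p_i-p_j,\quad e_{ij}=\|z_{ij}\|^2-d_{ij}^2,\quad V=\tfrac14\|e\|^2 .
\]
The rigidity matrix is $R=\frac12\,\partial e/\partial p$. The gradient $g=\nabla V=R^\top e$ has blocks
\begin{equation}\label{eq:g}
g_i=\sum_{j\in\mathcal N_i}e_{ij}z_{ij}.
\end{equation}
The rank of $R$ never exceeds $dn-d(d+1)/2$. The target is \emph{infinitesimally rigid} if $R(p^*)$ attains this rank. Minimal rigidity is not required. We need the following standard facts.

\begin{lemma}\label{lem:rigid}
Near an infinitesimally rigid target, $c\|e\|\le\|\nabla V\|\le C\|e\|$. Moreover, the blocks $J_{ij}=\partial g_i/\partial p_j$ satisfy $J_{ii}\succ0$ and $J_{ij}\ne0$ for $j\in\mathcal N_i$.
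\end{lemma}
\begin{proof}
The rank of $R$ is locally constant, so $\{e=0\}$ is locally a manifold with tangent space $\ker R$. Expansion at the nearest point of this manifold shows that both $\|e\|$ and $\|\nabla V\|$ are comparable to the distance from it.

At $p^*$ we have $J_{ij}=-2z_{ij}z_{ij}^\top$ and $J_{ii}=2\sum_{j}z_{ij}z_{ij}^\top$. The target lies in no hyperplane, since otherwise the rank would be at most $(d-1)n-d(d-1)/2$. Hence $\ker R$ consists of the infinitesimal rigid motions. If $J_{ii}$ were singular, a nonzero such motion would fix all agents except $i$. Those agents span an affine space of dimension at least $d-1$, so the motion is zero, a contradiction.
\end{proof}

\subsection{Problem statement}
Let $\dot p_i=u_i$. Fix thresholds $\sigma_i\in(0,1)$ and put $\bar\sigma=\max_i\sigma_i$. Agent $i$ has its events at $t_0^i=0$ and
\begin{equation}\label{eq:trig}
t_{h+1}^i=\inf\{t>t_h^i:\|g_i(t)-g_i(t_h^i)\|=\sigma_i\|g_i(t)\|\}.
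\end{equation}
On the holding interval $[t_h^i,t_{h+1}^i)$ it applies
\begin{equation}\label{eq:u}
u_i=-g_i(t_h^i)+\eps\|g_i(t_h^i)\|\,\xi_h^i,\qquad 0\le\eps\le\tfrac12 .
\end{equation}
The $\xi_h^i$ are independent random vectors in the unit ball of $\Real^d$, with densities bounded by a common constant. They need not have zero mean. For $\eps=0$ this is the distributed controller of \cite{sun}, with $\sigma_i^2=\gamma_ia_i(2-a_i)$ in the notation used there.

We always assume $g_i(0)\ne0$ for all $i$, since \eqref{eq:trig} degenerates otherwise. Let $T_\infty\le\infty$ be the first accumulation time of events, and let $N(t)$ be the number of events of all agents in $[0,t]$. On each holding interval,
\begin{gather}
(1-\sigma_i)\|g_i(t)\|\le\|g_i(t_h^i)\|\le(1+\sigma_i)\|g_i(t)\|,\label{eq:hold}\\
\|u_i+g_i\|\le(\bar\sigma+2\eps)\|g_i\|,\qquad\|u_i\|\le3\|g_i\|.\label{eq:rel}
\end{gather}
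Thus no $g_i$ vanishes before $T_\infty$. With $\Gamma=4/(1-\bar\sigma)$, the norm $\|g_i\|$ changes by a factor of at most $\Gamma/2$ within a holding interval.

\begin{problem*}
Determine whether $T_\infty=\infty$, and bound $N(t)$, without changing the trigger \eqref{eq:trig}.
\end{problem*}

\section{Triggering behavior: exact actuation}\label{sec:exact}
We first show that rigidity alone does not exclude Zeno behavior. The proof uses Wa\.zewski's retract argument \cite{wazewski}.

\begin{theorem}\label{th:zeno}
Let $p^*$ be infinitesimally rigid, and fix any thresholds and any agent $i$. Every neighborhood of $p^*$ contains an initial condition, with all $g_k(0)\neq0$, such that:
\begin{itemize}
\item for $\eps=0$, agent $i$ has infinitely many events in $[0,1]$;
\item for all small $\eps>0$ and all values of the $\xi_h^k$, agent $i$ has at least $c\log(1/\eps)$ events in $[0,1]$.
\end{itemize}
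\end{theorem}
\begin{proof}
\emph{Step 1: a zero of $g_i$.} For distinct $k,l\ne i$, let $\phi^{kl}$ have block $p_k^*-p_l^*$ at $k$, its negative at $l$, and zero elsewhere. It is orthogonal to the infinitesimal rigid motions, so it lies in the image of $\nabla^2V(p^*)=2R^\top R$.

Choose neighbors $k,l$ of $i$ with $z_{ik},z_{il}$ independent. Then $\sum_jJ_{ij}\phi_j^{kl}\ne0$, because otherwise $p_k^*-p_l^*$ would be orthogonal to $z_{ik}$ and $z_{il}$, and hence to itself. Also, the agents other than $i$ do not all coincide. A generic combination $\phi$ of the $\phi^{kl}$ therefore has $\phi_i=0$, all other blocks nonzero, and $\sum_jJ_{ij}\phi_j\ne0$.

Solve $\nabla^2V(p^*)\psi=\phi$. Then $g(p^*+\delta\psi)=\delta\phi+O(\delta^2)$. Since $J_{ii}$ is invertible, an $O(\delta^2)$ change of $p_i$ makes $g_i$ vanish. This gives a point $p^0$, arbitrarily near $p^*$, at which
\[
g_i=0,\quad g_k\ne0\ \ (k\ne i),\quad v:=-\textstyle\sum_kJ_{ik}g_k\ne0 .
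\]

\emph{Step 2: regularity.} Put $\kappa=(1-\sigma_i)/8$. There is $t_1\in(0,1]$ such that, for small $\eps$ and initial conditions near $p^0$, the following holds for $0<t<\min\{t_1,T_\infty\}$: only agent $i$ has events, and $\|\dot g_i-v\|\le\kappa\|v\|$. After an event with positions $p$ and new velocities $u$, the holding time is the root of
\[
s\mapsto\|g_i(p+su)-g_i(p)\|-\sigma_i\|g_i(p+su)\| .
\]
This function has slope at least $(1-\sigma_i-3\kappa)\|v\|>0$. Its root is therefore Lipschitz in $(p,u)$, with the same constant at every event.

\emph{Step 3: shooting.} Let $\eps=0$ and $0<\tau\ll t_1$. Start the agents $k\ne i$ at $p_k^0$. Choose $p_i(0)$ so that $g_i(0)=-\tau v+y$, where $y$ ranges over the disc $\{y\perp v:\|y\|\le\tau\|v\|\}$. Write $g_i=-av/\|v\|+b$ with $b\perp v$.

Suppose that $T_\infty>3\tau$ for every $y$. The quantity $\|b\|-a$ increases at a rate of at least $(1-2\kappa)\|v\|$, so it vanishes at a unique time $t(y)\le2\tau$. At that time $b\ne0$, because $g_i\ne0$. By Step 2, the map $y\mapsto b(t(y))/\|b(t(y))\|$ is continuous. It equals $y/\|y\|$ on the boundary of the disc, and so gives a retraction of the disc onto its boundary. This is impossible. Hence $T_\infty\le3\tau$ for some $y$.

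Keep this initial condition and let $\eps>0$. By Step 2 and induction, the time and the positions at the $h$th event change by at most $C^h\eps$, as long as $C^h\eps\le\tau$. The first $c\log(1/\eps)$ events therefore occur by time $4\tau$.
\end{proof}

\section{Triggering behavior: perturbed actuation}\label{sec:pert}
A curve in $\Real^d$ with $d\ge2$ should generically miss the origin. The obstacle to a proof is that many agents can approach zero together, each altering the event times of the others. We show that a near miss always requires one of two coincidences at some earlier event. Each coincidence is improbable, and few events are candidates.

\subsection{A class of event-based networks}
The argument applies to agents
\begin{equation}\label{eq:net}
\dot x_i=f_i(x_i)+B_iu_i,\qquad u_i\in\Real^d,
\end{equation}
on a strongly connected graph, controlled by \eqref{eq:trig}--\eqref{eq:u}. The $B_i$ are constant. The signal $g_i(x)\in\Real^d$ depends only on $x_i$ and on the $x_j$ with $j\in\mathcal N_i$. The maps $f$ and $g$ are real analytic near a compact set $\mathcal K$. Put $J_{ij}=(\partial g_i/\partial x_j)B_j$.

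For nonempty $Z\subset\mathcal V$, let $\mathcal D_Z$ denote differentiation along \eqref{eq:net} with $u_Z=0$ and the other inputs constant. Define $y_m^Z=\mathcal D_Z^mg_Z$, an analytic function of $x$ and $u_{\partial Z}$. There is $D\ge1$ such that, for $x\in\mathcal K$ and $\|u\|\le3\max_{\mathcal K}\|g\|$,
\begin{equation}\label{eq:noether}
\|y_{D+1}^Z\|+\|y_{D+2}^Z\|\le C\|Y^Z\|,\quad Y^Z:=(y_0^Z,\dots,y_D^Z).
\end{equation}
This is the classical argument of Bautin; see \cite{yomdin}. The ring of analytic germs at a point is Noetherian. Hence, near each point, the entries of some $y_{m+1}^Z$ are combinations of those of $y_0^Z,\dots,y_m^Z$ with analytic coefficients. Applying $\mathcal D_Z$ gives the same for all higher orders, and a finite cover gives \eqref{eq:noether}.

We measure the global error by $M=\|Y^{\mathcal V}\|$. Then $M\ge\|g\|$, with equality when $f=0$.

\begin{assumption}\label{as}
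There are a set $\mathcal U$ of initial states and constants $\eps_0\in(0,\frac12]$ and $\beta,C_0>0$ with the following property. For $\eps\le\eps_0$ and all values of the $\xi_h^i$, every solution from $\mathcal U$ satisfies, on $[0,T_\infty)$:
\begin{itemize}
\item[(A1)] $x(t)\in\mathcal K$, possibly after a translation of the state that leaves $f$ and $g$ unchanged;
\item[(A2)] $M(t)\le C_0\exp(-\beta(t-s))M(s)$ for $s\le t$;
\item[(A3)] the second largest singular value of each $J_{ii}$ is at least $\beta$, and $\|J_{ij}\|\ge\beta$ for $j\in\mathcal N_i$.
\end{itemize}
\end{assumption}

This assumption is in force throughout the section. Constants may depend on the network, the thresholds, the density bound and the data of Assumption~\ref{as}. They do not depend on $\eps$, on time, or on the initial state in $\mathcal U$.

Between events of $\partial Z$, \eqref{eq:rel} gives, for $m\le D+1$,
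\begin{equation}\label{eq:chain}
\dot g_Z=y_1^Z+J_{ZZ}u_Z,\qquad \dot y_m^Z=y_{m+1}^Z+O(\|g_Z\|).
\end{equation}
By \eqref{eq:noether}, there is then a constant $\Lambda>0$ such that
\begin{equation}\label{eq:gron}
\|\dot Y^Z\|\le\Lambda\|Y^Z\| .
\end{equation}
Taking $Z=\mathcal V$ shows that $|\dot M|\le\Lambda M$ and $\|\dot g\|\le\Lambda M$ throughout.

The \emph{size} of the event $t_h^i$ is $\|g_i(t_h^i)\|/M(t_h^i)$. By \eqref{eq:trig} and \eqref{eq:hold}, $g_i$ moves by at least $\frac{\sigma_i}2\|g_i(t_h^i)\|$ before the next event. Hence
\begin{equation}\label{eq:gap}
t_{h+1}^i-t_h^i\ge c\,r(t_h^i),\qquad r:=\min_k\|g_k\|/M .
\end{equation}

\begin{lemma}\label{lem:poly}
Let $I$ be an interval of sufficiently small length $\ell$ with no event of $\partial Z$ in its interior. Let $t_0\in I$ and $S=\sup_I\|g_Z\|$. Let $P$ and $Q$ be the sums of $y_m^Z(t_0)(t-t_0)^m/m!$ over $m\le D$ and over $m\le D+1$, respectively, using one-sided values at an endpoint. Then on $I$
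\begin{align}
g_Z(t)&=P(t)+O(\ell S),\label{eq:P}\\
g_Z(t)&=Q(t)+J_{ZZ}(t_0)\int_{t_0}^tu_Z+O(\ell^2S).\label{eq:Q}
\end{align}
\end{lemma}
\begin{proof}
Put $S'=\ell^D\|Y^Z(t_0)\|$. The matrix $J_{ZZ}$ is Lipschitz in time. Repeated integration of \eqref{eq:chain}, with \eqref{eq:noether} and \eqref{eq:gron}, gives both formulas with $S+S'$ in place of $S$. By equivalence of norms on polynomials of degree at most $D$,
\[
S'\le C\sup\nolimits_I\|P\|\le CS+C\ell S'.
\]
Thus $S'\le CS$ for small $\ell$.
\end{proof}

\subsection{Counting events}
The Lipschitz bound on $g$ allows of order $1/\rho$ events of size at least $\rho$ per unit time. We need a much smaller deterministic bound.

\begin{lemma}\label{lem:count}
There is $A_1$ such that, for $\rho\le\frac12$, every interval of length at most one in $[0,T_\infty)$ contains at most $C\log^{A_1}(1/\rho)$ events of size at least $\rho$.
\end{lemma}
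\begin{proof}
We may take the interval compact. Let $M_0$ be the minimum of $M$ on it, so that $g$ is $CM_0$-Lipschitz there. Put $\kappa=\min_i\sigma_i/(4\sqrt n)$. Call a subinterval \emph{$Z$-quiet} if either $\sup\|g_Z\|<\rho M_0$ on it, or the oscillation of $g_Z$ on it is at most $\kappa\inf\|g_Z\|$. Every subinterval of length at most $c\rho$ is $Z$-quiet.

\emph{Step 1.} We claim that a subinterval $I$, in whose interior only agents of $Z$ have events, splits into at most $C\log^{A_0}(1/\rho)$ intervals that are $Z$-quiet, for some constant $A_0$. After a bounded number of cuts, we may assume that its length $\ell$ is small, and also that $\ell\ge c\rho$. Take $P$ and $S$ from Lemma~\ref{lem:poly}. Then $S/2\le\sup_I\|P\|\le2S$.

The set where $\|P\|\le\sqrt\ell\,S$ consists of at most $D$ intervals. If one has length $\ell'>0$, polynomial extrapolation gives $S/2\le C(\ell/\ell')^D\sqrt\ell\,S$. Hence $\ell'\le\ell^{1+1/(3D)}$.

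On the rest of $I$ we have $\|g_Z-P\|\le C\sqrt\ell\,\|P\|$. Cut this part where $\|P\|$ or an entry of $P$ changes monotonicity, and where $\|P\|/S$ crosses a power of two. This gives $O(\log(1/\ell))$ pieces, on each of which the arc length of $P$ is at most $C\inf\|P\|$. Each piece splits into boundedly many parts of arc length at most $\frac\kappa4\inf\|P\|$. These parts are $Z$-quiet.

Repeat the construction on the at most $D$ remaining intervals. The exponent of their length grows geometrically, so the lengths fall below $c\rho$ after $O(1+\log\log(1/\rho))$ rounds. This proves the claim.

\emph{Step 2.} Let $N_k$ be the largest number of events of size at least $\rho$ in an open subinterval in which at most $k$ agents have events. Then $N_0=0$. Apply Step 1 to the set $Z$ of those agents.

A quiet interval of the first kind contains no counted event of $Z$. In one of the second kind, take the agent $j\in Z$ whose signal is largest at some fixed time. Then $\|g_j(t)-g_j(t')\|<\sigma_j\|g_j(t')\|$ for all $t,t'$ in the interval, so $j$ has at most one event there. Cutting at this event and counting endpoints separately gives
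\[
N_k\le C\log^{A_0}(1/\rho)\,(2N_{k-1}+3n).
\]
The lemma follows with $A_1=nA_0$.
\end{proof}

\subsection{Two kinds of improbable events}
An event is stalling if the new input almost stops the signal of a neighbor. It is homing if, shortly afterwards, a group of signals moves along rays toward the origin and the signal of the triggering agent hits it very accurately.

\begin{definition}\label{def}
Let agent $j$ have an event at time $t_\circ$, and put $G=\|g_j(t_\circ)\|$. The event is \emph{$\theta$-stalling} if $\|\dot g_i(t_\circ^+)\|\le\theta G$ for some $i$ with $j\in\mathcal N_i$.

It is \emph{$\theta$-homing} if there are a set $Z\ni j$, a number $s\in(0,\theta]$, integers $1\le m_k\le D$ and vectors $a_k$ with $\|a_k\|\le2\Gamma^DG$, such that $T=t_\circ+s$ lies in $[\Gamma s,T_\infty)$ and:
\begin{itemize}
\item[(H1)] no agent of $\partial Z$ has an event in $(t_\circ,T)$;
\item[(H2)] $\|g_k(t)-(\frac{T-t}{s})^{m_k}a_k\|\le\theta G$ for $k\in Z$ and $t\in[T-\Gamma s,T]$;
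\item[(H3)] $\|g_j(T)\|\le\theta sG$.
\end{itemize}
The event is \emph{$\theta$-bad} if it is $\theta$-stalling or $\theta$-homing.\footnote{This defines a projection of a Borel set, which is measurable once the probability space is completed.}
\end{definition}

A $\theta$-bad event is also $\theta'$-bad for $\theta'\ge\theta$. Let $\mathcal F_t$ be the $\sigma$-field generated by the solution up to time $t$.

\begin{lemma}\label{lem:rare}
Let $\theta$ be sufficiently small, $\nu=\theta^{1/(4D)}$, $\rho\le\frac12$ and $\eps>0$. Given $\mathcal F_t$, the probability that $[t,t+1)$ contains a $\theta$-bad event of size at least $\rho$ is at most $C\nu\eps^{-1}\log^{A_1}(1/\rho)$.
\end{lemma}
\begin{proof}
Fix $(j,h)$ and all random vectors except $\xi=\xi_h^j$. This determines the solution up to $t_\circ=t_h^j$, and also the inputs of the other agents just after $t_\circ$. We show that the event is $\theta$-bad with probability at most $C\nu/\eps$ in $\xi$. This suffices. Indeed, for $E\in\mathcal F_t$, the condition that $E$ holds, $t_h^j\in[t,t+1)$ and the size is at least $\rho$ does not depend on $\xi$. We may therefore sum over $(j,h)$ and apply Lemma~\ref{lem:count}.

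\emph{Step 1: stalling.} The vector $\dot g_i(t_\circ^+)$ is affine in $\xi$, with linear part $\eps GJ_{ij}$. By (A3), stalling confines $\xi$ to finitely many slabs of width $C\theta/\eps$.

\emph{Step 2: two homing solutions.} There are finitely many choices of $Z$ and $m_j$, so fix them. Suppose that two values $\xi,\xi'$ are both homing. Mark the data of the second with primes, and assume $s'\le s$.

Formula \eqref{eq:Q} with $t_0=t_\circ$ holds for both solutions with the same $Q$, and with $S\le CG$. Hence $\|g_Z-g_Z'\|\le CsG$ on $[t_\circ,T']$. The solutions coincide before $t_\circ$. On $[T-\Gamma s,T']$, both therefore satisfy (H2) with the unprimed data and with $C\theta$ in place of $\theta$. Since $\|a_j\|\ge(1-\theta)G$, condition (H3) for the second solution gives
\begin{equation}\label{eq:ss}
0\le s-s'\le C\theta^{1/D}s .
\end{equation}

\emph{Step 3: comparison of the inputs.} Fix $k\in Z$. If $\|a_k\|\le\sqrt\theta\,G$, then $u_k$ and $u_k'$ are $O(\sqrt\theta\,G)$ on $[t_\circ,T']$. Otherwise put
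\[
\lambda(t)=\Big(\frac{T-t}s\Big)^{m_k},\qquad q=\frac1{1+\sigma_k}.
\]
Both solutions satisfy $\|g_k-\lambda a_k\|\le\eta\|a_k\|$ with $\eta=C\sqrt\theta$. Between $T-\Gamma s$ and $t_\circ$, the norm $\|g_k\|$ falls by a factor greater than $\Gamma/2$. The last event $\tau_0\le t_\circ$ of agent $k$ thus lies in this range. It is common to both solutions.

Let $\tau_1<\tau_2<\cdots$ be the later events of agent $k$ in either solution. For $t\in[\tau_l,\tau_{l+1}]$ with $t\le T'$, the trigger gives
\[
\lambda(t)\ge q\lambda(\tau_l)-3\eta .
\]
If $\tau_{l+1}\le T'$, the equality in \eqref{eq:trig} gives $|\lambda(\tau_{l+1})-q\lambda(\tau_l)|\le3\eta$. Since $q<1$, we obtain $|\lambda(\tau_l)-q^l\lambda(\tau_0)|\le C\eta$, uniformly in $l$. On the $l$th holding interval, then,
\[
q^{l+1}\lambda(\tau_0)-C\eta\le\lambda(t)\le q^l\lambda(\tau_0)+C\eta .
\]

Call $t\in[t_\circ,T']$ exceptional if $\lambda(t)$ is within $C\eta$ of some $q^l\lambda(\tau_0)$. The exceptional values of $\lambda$ have measure $O(\eta\log(1/\eta))=O(\sqrt\eta)$. By concavity of $\lambda\mapsto\lambda^{1/m_k}$, the exceptional times have measure $O(\nu s)$.

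At any other time, $\lambda(t)$ determines the index $l$. The two solutions then hold samples that differ by $O(\eta G)$, and they use the same random vector unless $k=j$ and $l=0$. So $u_k-u_k'=O(\eta G)$, except in that one case, where $u_j-u_j'=\eps G(\xi-\xi')$. Up to exceptional times, that case lasts for a time $\alpha s$, where $\alpha=1-(1+\sigma_j)^{-1/m_j}$.

Together with \eqref{eq:ss}, this shows that $\int_{t_\circ}^Tu_Z-\int_{t_\circ}^{T'}u_Z'$ equals $\eps\alpha sG(\xi-\xi')$ in block $j$ and zero elsewhere, up to $O(\nu sG)$.

\emph{Step 4: the homing values lie near a curve.} Insert this in \eqref{eq:Q}, and use (H3) for both solutions:
\[
\|Q_j(T)-Q_j(T')+\eps\alpha sGJ_{jj}(\xi-\xi')\|\le C\nu sG .
\]
By \eqref{eq:ss}, we may replace $s$ by $s'$. The inequality therefore holds with $s'$ whichever of $s,s'$ is larger. Fix one homing value $\xi'$. For every homing $\xi$, the point $J_{jj}\xi$ lies within $C\nu/\eps$ of the fixed polynomial curve
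\[
t\mapsto J_{jj}\xi'+\frac{Q_j(T')-Q_j(t)}{\eps\alpha s'G}.
\]

Project onto the two leading left singular directions of $J_{jj}$. By (A3), the projection of $J_{jj}\xi$ has a bounded density and lies in a disc of bounded radius. The projected curve has degree at most $D+1$, so it consists of boundedly many arcs that are monotone in both coordinates. For $\delta\le1$, its $\delta$-neighborhood thus meets the disc in area $O(\delta)$. Hence homing has probability at most $C\nu/\eps$.
\end{proof}

\subsection{Small signals require bad events}
The next lemma is deterministic.

\begin{lemma}\label{lem:cause}
There is $K_*$ such that the following holds for all sufficiently small $\theta$. If $r(t^*)\le\theta^{K_*}$ at some $t^*\in[\theta,T_\infty)$, then $[t^*-K_*\log(1/\theta),t^*]$ contains a $\theta$-bad event of size at least $\theta^{K_*}$.
\end{lemma}
\begin{proof}
Let $r_k$ be the $k$th smallest of the ratios $\|g_i\|/M$, and put $r_{n+1}=\infty$. We prove the following claim for a large constant $K$. \emph{If $r_k(t^*)\le\theta^K$ with $t^*\ge\theta$, then $[t^*-K\log(1/\theta),t^*]$ contains either}
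\begin{itemize}
\item[(a)] \emph{a time $t\ge\min\{t^*,1\}$ with $r_{k+1}(t)\le\theta$, or}
\item[(b)] \emph{a $\theta$-bad event of size at least $\theta^K$.}
\end{itemize}
The lemma follows with $K_*=nK^n$, by applying the claim for $k=1,2,\dots$ with $\theta^{K^{n-k}}$ in place of $\theta$. Alternative (a) is impossible for $k=n$.

To prove the claim, suppose that (a) fails. Put $M_*=M(t^*)$ and
\[
F_1=\lceil\Lambda/\beta\rceil+2,\qquad F=F_1+6nD^3+1,
\]
and take $K\ge2F^n$. Let $Z$ consist of the $k$ agents with the smallest signals at $t^*$. Every other agent has $\|g_j(t^*)\|>\theta M_*$. On $[t^*-\theta^2,t^*]$, the vector $g$ varies by $O(\theta^2M_*)$. So each agent outside $Z$ keeps $\|g_j\|\ge\theta M_*/2$ there, and has at most one event.

There are fewer than $n$ such agents. Hence, for one of the values $w=\theta^{2F^l}$ with $0\le l<n$, the interval $(t^*-w,t^*-w^F)$ contains no event outside $Z$. Put $T=t^*-w^F$. Then $w\le\theta^2$, $\theta^K\le w^F$, and
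\begin{equation}\label{eq:small}
\|g_Z(T)\|\le Cw^FM_* .
\end{equation}

\emph{Case 1: $\|Y^Z(T^-)\|\le w^{F_1}M_*$.} Then $Z\ne\mathcal V$, so $\partial Z$ is nonempty by strong connectivity. Let $t_\circ<T$ be the last event of $\partial Z$ before $T$, and let $j$ be its agent. It exists because time $0$ is an event. Put $\ell=(2/\beta)\log(1/\theta)$. By \eqref{eq:gron} and the choice of $F_1$,
\begin{equation}\label{eq:flat}
\|Y^Z\|\le C\theta^4M_*\quad\text{on }(\max\{t_\circ,T-\ell-1\},T).
\end{equation}

Suppose that $t_\circ<T-\ell-1$, and consider $t=T-\ell\ge1$. By \eqref{eq:flat} and \eqref{eq:hold}, the $k+1$ signals of $Z\cup\{j\}$ have norm at most $CM_*$ at time $t$. By (A2), $M(t)\ge c\theta^{-2}M_*$. Then (a) holds, a contradiction.

Thus $t_\circ\ge T-\ell-1$. Now \eqref{eq:flat} gives $\|\dot g_Z(t_\circ^+)\|\le C\theta^4M_*$, while \eqref{eq:hold} gives $\|g_j(t_\circ)\|\ge c\theta M_*$. The event is therefore $\theta$-stalling. Its size is at least $c\theta\exp(-\Lambda(\ell+2))$, so (b) holds for large $K$.

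\emph{Case 2: $\|Y^Z(T^-)\|>w^{F_1}M_*$.} Take $P$ from Lemma~\ref{lem:poly} with $t_0=T$, and write $P_i(T-s)=\sum_{m}b_{i,m}s^m$. By \eqref{eq:small}, some $b_{i,m}$ with $m\ge1$ has norm at least $cw^{F_1}M_*$.

We choose a scale at which each $P_i$ is close to a monomial. Consider the candidates $s\in\{w^3,w^6,\dots,w^{3nD^2}\}$. The ratio of the norms of two nonzero terms of $P_i$ lies in $[w,1/w]$ for at most one candidate. There are fewer than $nD^2$ pairs of nonconstant terms. Hence, at some candidate $s_0$, each $P_i$ has a term of degree $m_i\ge1$ that is at least $1/w$ times each of its other nonconstant terms.

Let $S=\max_{i\in Z}\|b_{i,m_i}\|s_0^{m_i}$, attained at agent $j$. By \eqref{eq:small} and the choice of $F$,
\begin{equation}\label{eq:S}
S\ge cw^{F_1+3nD^3}M_*,\qquad\|g_Z(T)\|\le Cws_0S .
\end{equation}
On $[T-\Gamma^2s_0,T]$ we have $\|P\|\le CS$. Formula \eqref{eq:P} then gives $\|g_Z\|\le CS$ there, and
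\begin{equation}\label{eq:mono}
\|g_i(T-s)-b_{i,m_i}s^{m_i}\|\le CwS,\quad 0\le s\le\Gamma^2s_0,
\end{equation}
for every $i\in Z$.

It follows that $\|g_j\|$ falls by a factor greater than $\Gamma/2$ between $T-\Gamma s_0$ and $T-s_0$. So agent $j$ has an event at $t_\circ=T-s$ with $s\in[s_0,\Gamma s_0]$, and $G=\|g_j(t_\circ)\|\ge S/2$. Put $a_i=b_{i,m_i}s^{m_i}$, so that $\|a_i\|\le2\Gamma^DG$. Condition (H1) holds by the choice of $w$. Since $w\le\theta^2$, (H2) follows from \eqref{eq:mono} and (H3) from \eqref{eq:S}. The event is $\theta$-homing, and its size is at least $cS/M_*\ge w^F\ge\theta^K$. Thus (b) holds.
\end{proof}

\subsection{Exclusion of Zeno behavior}
The three preceding lemmas combine into the main result.

\begin{theorem}\label{th:main}
Consider the strongly connected analytic network \eqref{eq:net} with the controller \eqref{eq:trig}--\eqref{eq:u}, under Assumption~\ref{as}. There are constants $A,c,C>0$ such that the following hold for every $\eps\in(0,\eps_0]$ and every initial state in $\mathcal U$ with all $g_i(0)\ne0$.
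\begin{enumerate}
\item Almost surely, $T_\infty=\infty$.
\item For every $t\ge1$ and $\rho>0$,
\begin{equation}\label{eq:tail}
\Prob\Big(\min_{[t,t+1]}r\le\rho\Big)\le\frac{C\rho^c}{\eps}.
\end{equation}
The same bound holds for the probability that some holding interval beginning in $[t,t+1]$ is shorter than $\rho$.
\item For every $t\ge0$,
\[
\mathbb E\,N(t)\le Ct\log^A\frac1\eps+C\log^A\frac1{\eps\,r(0)} .
\]
\item Almost surely, $\limsup_{t\to\infty}N(t)/t\le C\log^A(1/\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $t>0$, and let $\theta=\rho^{1/K_*}\le t$ be small. If $r\le\rho$ somewhere in $[t,t+1]\cap[0,T_\infty)$, Lemma~\ref{lem:cause} places a $\theta$-bad event of size at least $\rho$ in one of $O(\log(1/\theta))$ fixed unit intervals. By Lemma~\ref{lem:rare}, this has probability at most $C\theta^{1/(5D)}/\eps$.

If $T_\infty\in(t,t+1]$, then $r$ comes arbitrarily close to zero in that interval, by \eqref{eq:gap}. Letting $\rho\to0$ shows that this has probability zero. Since $T_\infty>0$, statement 1 follows. The same estimate gives \eqref{eq:tail}, and \eqref{eq:gap} gives the rest of statement 2.

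We have $r\ge r(0)/2$ on $[0,c\,r(0)]$. The estimate therefore also gives \eqref{eq:tail} for $t=0$, with $\eps\,r(0)$ in place of $\eps$. By Lemma~\ref{lem:count}, a unit interval contains at most $C\log^{A_1}(2/\min r)$ events. Integration of the tail bounds gives statement 3.

For statement 4, fix a large integer $a_0$. For each integer $m\ge0$, let $X_m$ be the supremum of the integers $a\ge a_0$ for which $[m,m+1)$ contains an $\exp(-a)$-bad event of size at least $\exp(-K_*a)$. Put $X_m=a_0$ if there is none. Then $X_m$ is $\mathcal F_{m+2}$-measurable. Lemma~\ref{lem:rare} gives $\Prob(X_m\ge a\mid\mathcal F_m)\le C\exp(-ca)/\eps$ for $a>a_0$. Hence, for every $k\ge1$,
\begin{equation}\label{eq:mom}
\mathbb E[X_m^k\mid\mathcal F_m]\le C_k\log^k(1/\eps).
\end{equation}

For each integer $l\ge1$, put $a_l=\lfloor K_*^{-1}\log(1/\min_{[l,l+1]}r)\rfloor$. The interval $[l,l+1]$ contains at most $C(1+a_l)^{A_1}$ events. If $a_l\ge a_0$, Lemma~\ref{lem:cause} gives an $m$ with
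\[
X_m\ge a_l,\qquad l-K_*a_l-1\le m\le l+1 .
\]
Each $m$ arises in this way from at most $K_*X_m+3$ values of $l$. With $A=A_1+1$, we obtain
\[
N(t)\le N(1)+C\sum_{m\le t+1}X_m^A .
\]
Along even $m$, and along odd $m$, the variables $X_m^A-\mathbb E[X_m^A\mid\mathcal F_m]$ are martingale differences with bounded variance. The strong law for such differences and \eqref{eq:mom} give statement 4.
\end{proof}

\begin{remark}\label{rem:scalar}
Rank two in (A3) cannot be replaced by rank one. Consider scalar consensus on the path $1$--$2$--$3$, with $g_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$. Start near $x=(0,0,1)$ with $g_1=x_1-x_2>0$. For a fixed short time, $\dot g_1=u_1-u_2\le-\frac13$ for all values of the errors. The signal $g_1$ would reach zero, so $T_\infty<\infty$. Zeno behavior is thus certain on an open set of initial states.
\end{remark}

\section{Applications}\label{sec:app}
\subsection{Rigid formations and consensus}
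\begin{theorem}\label{th:formation}
Let $p^*$ be infinitesimally rigid, with $d\ge2$ and $n\ge d+1$, and let the $\sigma_i\in(0,1)$ be arbitrary. There is a neighborhood $\mathcal U$ of $p^*$ with the following property. For every $0<\eps\le(1-\bar\sigma)/4$ and every $p(0)\in\mathcal U$ with all $g_i(0)\ne0$, the system $\dot p=u$ with \eqref{eq:g}--\eqref{eq:u} satisfies all conclusions of Theorem~\ref{th:main}. Almost surely, $p(t)$ converges exponentially to a configuration with the desired distances.
\end{theorem}
\begin{proof}
Here $f=0$ and $M=\|g\|$. By \eqref{eq:rel} and Lemma~\ref{lem:rigid},
\[
\dot V=g^\top u\le-\tfrac12(1-\bar\sigma)\|g\|^2\le-cV
\]
near $p^*$. This gives (A2) while the solution stays near $p^*$, and bounds its path length by $C\|g(0)\|$. For small $\mathcal U$, the solution therefore stays near $p^*$, which gives (A1). Lemma~\ref{lem:rigid} gives (A3), and a rigid graph is connected. Theorem~\ref{th:main} applies. When $T_\infty=\infty$, the exponential decay of $V$ and $u$ gives the last statement.
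\end{proof}

\begin{remark}
Since $\|g\|$ and $\|e\|$ are comparable, the hypothesis of \cite[Theorem 4]{sun} says that $r$ is bounded away from zero. Theorem~\ref{th:zeno} shows that it fails for some initial conditions near each of these targets. Inequality \eqref{eq:tail} is a probabilistic replacement that holds uniformly in time.
\end{remark}

Let $\bar L=L\otimes I_d$, where $L$ is the Laplacian of a connected undirected graph. For $g=\bar Lp$, the same proof applies with $V=\frac12p^\top\bar Lp$, $J_{ii}=|\mathcal N_i|I_d$ and $J_{ij}=-I_d$. Thus Theorem~\ref{th:main} holds for the consensus trigger of \cite{fan} whenever $d\ge2$ and $0<\eps\le(1-\bar\sigma)/4$, with $\mathcal U$ any bounded set. By Remark~\ref{rem:scalar}, it fails for $d=1$.

\subsection{Double-integrator rigid flocking}
Let $\dot p=v$ and $\dot v=u$, and apply \eqref{eq:trig}--\eqref{eq:u} to the standard flocking signal $g=\nabla V(p)+\bar Lv$; see, e.g., \cite{deghat}. Let $\tilde v$ be the deviation of $v$ from the mean velocity.

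\begin{theorem}\label{th:flock}
Let $p^*$ be as in Theorem~\ref{th:formation}. There is $\delta>0$ with the following property. Suppose that $\eps>0$, $\bar\sigma+2\eps\le\delta$, $\|p(0)-p^*\|+\|\tilde v(0)\|\le\delta$, and all $g_i(0)\ne0$. Then all conclusions of Theorem~\ref{th:main} hold. Almost surely, $e$ and $\tilde v$ converge to zero exponentially.
\end{theorem}
\begin{proof}
A common constant velocity does not affect $g$, so we may take the initial mean velocity to be zero. Put $W=V+\frac12\|\tilde v\|^2+\alpha\nabla V^\top\tilde v$. For small $\alpha>0$, it is comparable to $\|e\|^2+\|\tilde v\|^2$. By \eqref{eq:rel},
\begin{align*}
\dot W\le{}&-\tilde v^\top\bar L\tilde v-\alpha\|\nabla V\|^2+C\alpha\|\tilde v\|(\|\tilde v\|+\|\nabla V\|)\\
&+C(\bar\sigma+2\eps)W .
\end{align*}
Choosing first $\alpha$ and then $\delta$ small gives $\dot W\le-cW$. The velocities and the centered positions then move by at most $C\sqrt{W(0)}$. This gives (A1), after a common translation of the positions. Condition (A3) holds because $J_{ii}=|\mathcal N_i|I_d$ and $J_{ij}=-I_d$.

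For (A2), we show that $M$ is comparable to $\sqrt W$. We have $y_0^{\mathcal V}=g$, $y_1^{\mathcal V}=\nabla^2V\,\tilde v$ and $y_m^{\mathcal V}=O(\|\tilde v\|)$ for $m\ge1$. Thus $M\le C\sqrt W$.

Conversely, suppose that $\|e\|\le\eta$ and $M<\eta\|\tilde v\|$. Since $\nabla V=g-\bar L\tilde v$, we have $\|e\|\le C\|\tilde v\|$. Also,
\[
2\|R\tilde v\|^2=\tilde v^\top\nabla^2V\,\tilde v+O(\|e\|\|\tilde v\|^2)\le C\eta\|\tilde v\|^2 .
\]
Hence $\tilde v^\top\bar L\tilde v=\tilde v^\top g-e^\top R\tilde v\le C\sqrt\eta\,\|\tilde v\|^2$. For small $\eta$, this contradicts connectivity. So, for small $\delta$, both $\|\tilde v\|$ and $\|\nabla V\|$ are at most $CM$. This proves (A2), and Theorem~\ref{th:main} applies.
\end{proof}

\section{Conclusions}\label{sec:con}
With exact actuation, the distributed relative trigger has Zeno solutions near every infinitesimally rigid target with $n\ge d+1$. Arbitrarily small random relative input errors remove them almost surely, preserve local exponential convergence, and leave a long-run event rate that is at most polylogarithmic in the inverse error level. Rigidity enters through the exponential convergence and through the two independent directions in which an agent can move its own gradient. It remains open whether the Zeno initial conditions of the unperturbed system have measure zero, and whether the event rate per agent can be bounded independently of the number of agents.

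\end{document}
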